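\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{Strictly Increasing Queue Pressures without Turn Probabilities\\ Guarantee at Most Half of Network Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pressure formulas that need no turn probabilities are widely used in traffic signal control. One of them, generalized phase pressure (G2P), has been claimed to stabilize every feasible demand. We study the whole family of controllers that maximize a sum of movement pressures, each computed by a common formula that is strictly increasing in the movement's queue and depends arbitrarily on its outgoing road. In the point-queue model, we (1) show that G2P itself can gridlock a $2\times2$ grid at arbitrarily small load; (2) prove that no controller in the family guarantees more than half of capacity, even if it may insert all-red periods with full knowledge of the network; and (3) give a controller in the family that stabilizes every load below one half on every two-colorable network whose intersections serve one loaded movement at a time. For queues averaged over lanes, the bound $1/2$ is approached on two standard eight-phase intersections as the entries get wider. For queues summed over lanes, it is approached with merges of many movements, and three-way merges give the bound $(\sqrt{17}-1)/4\approx0.781$.
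\end{abstract}

\section{Introduction}

A signalized intersection must decide, over and over, which of its competing queues to release. Max-pressure control makes this decision from nearby queue lengths and keeps the network stable whenever the demand is feasible \citep{tassiulas,varaiya}. Its formula contains turn probabilities and saturation flows, which have to be estimated and which change over time \citep{asif}.

Recent designs therefore leave these parameters out. Efficient pressure \citep{wu} subtracts the average queue on the outgoing road from the average queue on the incoming lanes. G2P \citep{liao} uses sums over lanes and truncates the incoming queue at an effective range. Both perform well in simulation, and both serve as state features for reinforcement learning. Theorem~1 of \citet{liao} further asserts that G2P stabilizes every feasible demand, which would make the omitted parameters unnecessary.

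The theory of such formulas has three gaps:
\begin{enumerate}
\item The stability argument for G2P is not valid. Its Lemma~4 treats the selected phase as optimal for the queues beyond the effective range, although the controller does not maximize over those queues.
\item The instability theorems that we know for queue-based rules each concern a specified rule. They leave open that a better downstream term, perhaps a learned one, restores full capacity by holding traffic back at the right moments.
\item It is not known what share of capacity the best such formula can guarantee.
\end{enumerate}

Our contributions are as follows:
\begin{enumerate}
\item We disprove the stability theorem for G2P. For every finite effective range and at arbitrarily small load, there is a positive probability that no vehicle ever leaves a $2\times2$ grid (Theorem~\ref{thm:g2p}).
\item We prove one throughput bound for all pressures that are strictly increasing in the summed or averaged queue and that otherwise distinguish movements only by their outgoing road (Theorem~\ref{thm:main}). It holds on a loop of two intersections under every rule for inserting all-red periods, and it tends to $1/2$ as the loop parameters grow. Variants cover independent arrivals, equal saturation flows with fixed tie-breaking, and deterministic saturation flows with platoon arrivals (Theorem~\ref{thm:det}).
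\item We show that $1/2$ is the exact guarantee on two-colorable networks whose intersections serve one loaded movement at a time (Theorem~\ref{thm:color} and Corollary~\ref{cor:half}). The matching controller synchronizes the intersections, but uses no arrival rates or turn probabilities.
\end{enumerate}

\section{Background}

\subsection{Preliminaries}

We use a store-and-forward model with point queues and no switching loss, as in the stability analysis of \citet{liao}.

\head{Movement and phase}
A network has finitely many signalized movements. Movement $i$ belongs to one intersection, has $\ell_i$ homogeneous lanes, and enters an outgoing road $r(i)$. Its lanes hold $Q_i(t)$ vehicles in total at the start of period $t$, and $|Q|=\sum_iQ_i$. A phase is a set of movements that may be green together. The standard eight-phase intersection pairs the two through movements of a street, the two left turns of a street, or the through movement and left turn of one approach. Unsignalized turns, including the right turns of that intersection, are passed without queueing.

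\head{Queue dynamics}
Signals are chosen from the past. A green movement then discharges $\min\{C_i(t),Q_i(t)\}$ vehicles, and $A_i(t)$ vehicles arrive from outside. The vectors $C(t)$ and $A(t)$ are nonnegative, integer valued, bounded, independent of each other, and i.i.d.\ over periods, with means $c>0$ and $a$. Each vehicle discharged by $i$ independently joins movement $j$ with probability $P_{ij}$, and leaves with the remaining probability. As in \citet{liao}, turn probabilities may depend on the movement that a vehicle has just used. The matrix $P$ has spectral radius below one.

\head{Load}
The flows are $f=(I-P^{\top})^{-1}a$. Movement $i$ is \emph{loaded} if $f_i>0$. The load $\rho$ is the least number such that every intersection can give its phases time shares summing to $\rho$, with each movement $i$ green for a share of at least $f_i/c_i$. A demand is feasible if $\rho<1$. A network is \emph{sequential} if no phase contains two loaded movements. In that case
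\[
\rho=\max_v\sum_{i\in v}f_i/c_i,
\]
where $v$ ranges over intersections. A network is \emph{$\chi$-colorable} if its intersections can be given $\chi$ colors so that $P_{ij}=0$ whenever $i$ and $j$ are loaded movements at intersections of the same color.

\head{Stability}
The initial state is fixed, with unloaded movements empty. The network is \emph{stable in the mean} if $\sup_TT^{-1}\sum_{t<T}\E|Q(t)|<\infty$. We say that \emph{queues grow linearly} if $\liminf_t|Q(t)|/t>0$ almost surely. By Fatou's lemma, this excludes stability in the mean.

\subsection{Related Work}

The classical guarantee uses the weight $c_i(Q_i-\sum_jP_{ij}Q_j)$ \citep{tassiulas,dailin,varaiya}. \citet{asif} review its many variants. \citet{gregoire} proposed a pressure based on road totals that needs no routing rates, and observed in simulation a loss of about $20\%$ of capacity. Rules that divide green time in proportion to the queues can be maximally stable without routing information \citep{bramson96,nilsson}. The limit proved here therefore concerns the maximization of a pressure, and is not a limit on all controllers with the same information.

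The closest work is that of \citet{bdw}. Following a fluid example of \citet{andrews}, they proved that MaxWeight and longest-queue-first service, which have no downstream term, can be unstable under feasible demand. Our loop has the topology of their example, which in turn derives from \citet{rybko}. Their proof follows the growing oscillation of a specified policy. \citet{pedarsani} proved stability on acyclic networks for a modified longest-queue rule that knows which queue feeds which.

These results do not decide what a downstream term can achieve. Such a term can make an intersection idle, and idling each class separately is a standard cure for instability \citep{humes}. We show that idling whole intersections is not a cure. Our proof adapts the idea of a virtual station, a set of queues at different stations that a priority rule never serves together \citep{daivate}. In our loop the two critical queues \emph{can} be served together, and we bound how often. Our matching controller combines two familiar devices, clearing queues exhaustively \citep{kumar} and letting neighbors take turns \citep{barbosa}.

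We address three questions. \textbf{RQ1}) Is G2P stabilizing, at least at low load? \textbf{RQ2}) Can another downstream term, added to an untruncated queue, give full capacity without turn probabilities? \textbf{RQ3}) If not, what is the best guarantee?

\section{Method}

We first define the family of controllers and the networks that limit it. We then introduce the potential behind the bound, describe the matching controller, and state the theorems.

\subsection{Turn-Blind Pressure Control}

\head{Score}
A controller measures all movements either by the \emph{pooled} score $z_i=Q_i$ or by the \emph{averaged} score $z_i=Q_i/\ell_i$.

\head{Downstream description}
For each road $r$, let $y_r$ be any description of the traffic on and beyond $r$ that takes the same value on all exit roads. The description is \emph{one-hop} if it lists just the left, through and right queues on $r$, which are zero on an exit road.

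\begin{definition}\label{def:blind}
A \emph{turn-blind pressure controller} acts as follows at intersection $v$ in period $t$. It computes
\[
w_i=F_{v,t}(z_i,y_{r(i)}),\qquad i\in v,
\]
where $F_{v,t}$ is real valued and strictly increasing in its first argument. It selects a phase with the largest sum of $w_i$. It then either actuates that phase or \emph{holds}, showing red to every movement.
\end{definition}

The functions $F_{v,t}$, the tie-breaking and the decision to hold may depend on the entire history of the network, on its parameters, and on independent randomness. The restriction is that two movements into the same road are told apart only by their scores. The definition includes efficient pressure and G2P without truncation. It also allows nonlinear, multi-hop and learned downstream terms, and central metering by all-red periods.

\head{G2P control}
Suppose that the effective range holds $b$ vehicles per lane and that homogeneous lanes fill evenly. G2P actuates a phase with the largest sum of
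\begin{equation}\label{eq:g2p}
w_i=\min\{Q_i,\ell_ib\}-\sum_{j\text{ on road }r(i)}Q_j .
\end{equation}
For finite $b$ this is not strictly increasing in $Q_i$, so we treat it separately.

\subsection{The Two-Intersection Loop}

The loop has two intersections, $k=1,2$. Each has a single-lane \emph{loop movement} with queue $x_k$, and $J$ \emph{entry movements} with $\nu$ lanes each and queues $u_{k1},\dots,u_{kJ}$. A vehicle arrives at an entry movement, next queues at the loop movement of the other intersection, and then leaves. No other movement is loaded. We use three layouts, all sequential and two-colorable.

\head{Layout A (merge, any $J$)}
The $J+1$ movements enter the same road, and each is a phase by itself. Vehicles that have used a loop movement leave this road by an unsignalized turn. For $J=2$, these are the left, through and signalized right movements into one leg of a four-leg intersection.

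\head{Layout B (eight phases, $J=1$)}
In local compass directions, the loop movement goes straight from the west and the entry movement turns left from the north. Both enter the eastbound road, and vehicles leave as in Layout~A. The other outgoing roads are exits.

\head{Layout C (eight phases on a $2\times2$ grid, $J=2$)}
At the northwest corner, the entries go straight from the west and turn left from the north. Their vehicles turn right at the northeast corner and reach the southeast corner. The loop movement at the northwest corner goes straight from the south to an exit. The southeast corner is the same after a half turn. \emph{In this layout only, we require the description $y$ to be one-hop.}

\begin{lemma}\label{lem:cancel}
In each layout and under every turn-blind pressure controller, a loaded movement that is green has the largest score among the loaded movements of its intersection.
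\end{lemma}

\begin{proof}
The loaded movements of an intersection have the same $y$. In Layouts A and B they share a road, and in Layout C their outgoing roads carry no queue. Each phase contains at most one of them. In Layouts B and C, its partner in the phase is empty and has the description of an exit road, so all partners have the same pressure. Phases with a loaded movement are therefore ranked by $F_{v,t}(z_i,y)$, and hence by $z_i$.
\end{proof}

So the downstream term has no influence on the order of service. Its only power is to decide when an intersection serves nobody.

\subsection{Joint Reserve}

Let $\gamma=1$ for the pooled score and $\gamma=1/\nu$ for the averaged score. Define
\begin{equation}\label{eq:reserve}
M_k=\gamma\max_ju_{kj},\qquad e_k=(x_k+1-M_k)^+,\qquad H=\min\{e_1,e_2\},\qquad \Phi=H+M_1+M_2 .
\end{equation}
The \emph{reserve} $e_k$ measures how long the loop movement can run before an entry overtakes it. Lemma~\ref{lem:cancel} gives
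\begin{equation}\label{eq:order}
\text{loop movement green at }k\ \Longrightarrow\ e_k\ge1,\qquad
\text{entry movement green at }k\ \Longrightarrow\ e_k\le1 .
\end{equation}

To carry more than half of their capacity, the two loop movements must often run together, and this uses up the \emph{joint reserve} $H$. A batch released from an entry at $k$ adds much reserve at the other intersection. By \eqref{eq:order}, however, it can be released only when $e_k$ is nearly zero. The minimum $H$ therefore gains little more than the fall in $M_k$, and in the long run $M_k$ can fall only as fast as arrivals raise it. This argument does not depend on when the controller holds.

\subsection{Algorithm}

Let $K$ be an upper bound on all $C_i(t)$, and call an intersection \emph{light} if all its scores are below $K$. Algorithm~\ref{alg} lets the color classes work in turn. It is a turn-blind pressure controller with $F_{v,t}(z,y)=z$, and it works with either score.

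\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Alternating clearance}\label{alg}
\For{each window $n=0,1,2,\dots$}{
Call the intersections of color $n\bmod\chi$ active, erase all marks, and mark the active intersections that are light\;
\Repeat{every active intersection is marked}{
At each active intersection, actuate a phase with the largest sum of scores\;
Hold at all other intersections\;
Advance one period, and mark the active intersections that are light\;
}
}
\end{algorithm}

\subsection{Stability Analysis}

\begin{theorem}\label{thm:g2p}
Fix integers $b,s\ge1$ and a number $\rho_0>0$. There is a $2\times2$ grid of eight-phase intersections, with at most two lanes per movement and each green lane discharging up to $s$ vehicles per period, and a demand with load in $(0,\rho_0)$, for which the following holds. Under G2P control \eqref{eq:g2p} started from empty, with positive probability no vehicle ever leaves. In particular, the network is not stable in the mean.
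\end{theorem}

\noindent\textit{Proof}: See Appendix~\ref{app:g2p}.

\medskip
For the general bound, give the loop parameters $\lambda,\mu>0$ and a small $\varepsilon>0$. Independently for each movement, $C_i(t)$ is a Bernoulli$(\varepsilon)$ variable for a loop movement and $\nu$ times a Bernoulli$(\varepsilon\mu)$ variable for an entry. When $\mu=1$, every lane has the same saturation flow.

Each entry receives one vehicle per period with probability $\varepsilon\lambda/J$. Arrivals are \emph{joint} if the $J$ entries of an intersection receive their vehicles together, independently of the other intersection. They are \emph{independent} if all entries receive them independently. The two notions agree for $J=1$. The load is
\begin{equation}\label{eq:load}
\rho=\lambda\Bigl(1+\frac1{\mu\nu}\Bigr).
\end{equation}

Put $\kappa=J/\gamma$, so that $\kappa=J$ for the pooled score and $\kappa=J\nu$ for the averaged score. Let $\lambda^*(\kappa)$ be the positive root of $(2\lambda-1)(\kappa+\lambda)=2\lambda$. Then
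\begin{equation}\label{eq:star}
\lambda^*(\kappa)=\frac{3-2\kappa+\sqrt{(2\kappa-3)^2+8\kappa}}{4},\qquad
\frac12<\lambda^*(\kappa)\le\frac12+\frac1\kappa .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $J,\nu\ge1$, a score, one of the layouts, and $\lambda>\lambda^*(\kappa)$. In each setting below there is $\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$, queues grow linearly under every turn-blind pressure controller (one-hop in Layout~C).
\begin{enumerate}
\item[(a)] Arrivals are joint and $\mu=1$.
\item[(b)] Arrivals are independent, the score is pooled, and $\mu\le\mu_0$, where $\mu_0>0$ depends only on $J$ and $\lambda$.
\item[(c)] Arrivals are joint, $\nu=1$, $\mu\ge1$, ties are broken by a fixed order of the movements, and Layout~A is modified as follows. Every movement has $C_i(t)\sim\mathrm{Bernoulli}(\varepsilon\mu)$. A vehicle discharged by a loop movement leaves with probability $1/\mu$, and otherwise returns to the same queue by unsignalized turns.
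\end{enumerate}
\end{theorem}

\noindent\textit{Proof}: See Appendix~\ref{app:main}.

\medskip
In setting (c) the load is still \eqref{eq:load}, and all movements have the same number of lanes and the same saturation flow. The bound there applies even if these two quantities are added as arguments of $F_{v,t}$.

The limit $1/2$ does not rely on random discharge either. In the \emph{platoon loop}, each entry has $\nu_1=\nu^2$ lanes at the first intersection and $\nu_2=\nu$ lanes at the second, and $C_i(t)=\ell_i$ always. In each period, with probability $\lambda/(J\nu_k)$, all entries at $k$ receive $\nu_k$ vehicles each. The load is $\lambda(1+1/\nu)$.

\begin{theorem}\label{thm:det}
Let $\kappa=J$ for the pooled score and $\kappa=J\nu$ for the averaged score. If $\lambda\le1$ and $2\lambda-1>2\lambda/\kappa+3\lambda/\nu$, then queues in the platoon loop grow linearly under every turn-blind pressure controller (one-hop in Layout~C).
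\end{theorem}

\noindent\textit{Proof}: See Appendix~\ref{app:det}.

\begin{theorem}\label{thm:color}
Let $\chi\ge2$. Every sequential $\chi$-colorable network with load $\rho<1/\chi$ is stable in the mean under Algorithm~\ref{alg}, for either score.
\end{theorem}

\noindent\textit{Proof}: See Appendix~\ref{app:color}.

\section{Results}

\subsection{Overall Guarantee}

\begin{corollary}\label{cor:half}
Fix either score. The largest $\rho_0$ such that every sequential two-colorable network with load below $\rho_0$ is stable in the mean under some turn-blind pressure controller is $\rho_0=1/2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:color} gives $\rho_0\ge1/2$. For the converse, fix $\lambda>1/2$ and use Theorem~\ref{thm:main}(a). For the averaged score take Layout~B with $\nu$ large. For the pooled score take Layout~A with $J$ and $\nu$ large. By \eqref{eq:star}, $\lambda>\lambda^*(\kappa)$, and by \eqref{eq:load} the load is as close to $\lambda$ as we wish.
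\end{proof}

Table~\ref{tab} evaluates the bounds. Ordinary lane counts already give a loss. Three-lane entries rule out efficient pressure, and every other downstream term that could replace its own, on two eight-phase intersections with independent arrivals. Four-lane entries with joint arrivals do the same for untruncated G2P and all its one-hop variants on the $2\times2$ grid.

\begin{table}[ht]
\centering
\caption{Loads above which every turn-blind pressure controller fails, under the hypotheses of the cited theorem. Values are rounded up. Rows with an arrow give limits.}\label{tab}
\medskip
\begin{tabular}{llllc}
\toprule
Score & Layout & Parameters & Theorem & Load\\
\midrule
Averaged & B & $J=1$, $\nu=3$ & \ref{thm:main}(a) & $0.915$\\
Averaged & B & $J=1$, $\nu=4$ & \ref{thm:main}(a) & $0.797$\\
Averaged & B & $J=1$, $\nu\to\infty$ & \ref{thm:main}(a), \ref{thm:det} & $1/2$\\
Pooled & A, C & $J=2$, $\nu=4$ & \ref{thm:main}(a) & $0.976$\\
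Pooled & A, C & $J=2$, $\nu\to\infty$ & \ref{thm:main}(a), (b) & $0.781$\\
Pooled & A & $J\to\infty$, $\mu\nu\to\infty$ & \ref{thm:main}(a), (b) & $1/2$\\
Pooled & A & $J,\nu\to\infty$ & \ref{thm:det} & $1/2$\\
Either & A, modified & $J=2$, $\mu\to\infty$ & \ref{thm:main}(c) & $0.781$\\
Either & A, modified & $J,\mu\to\infty$ & \ref{thm:main}(c) & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Scope of the Bounds}

These are worst-case statements, and they do not conflict with the simulation results reported for G2P. Theorems~\ref{thm:main} and~\ref{thm:det} cover learned controllers only when they have the form in Definition~\ref{def:blind}. They do not cover an arbitrary neural policy that takes pressures as input. Nor do they cover truncated scores, for which we prove only Theorem~\ref{thm:g2p}. We prove tightness only in Corollary~\ref{cor:half}, and do not claim it for the other constants in Table~\ref{tab}.

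\section{Conclusions}

G2P control can gridlock at arbitrarily small load, so its stability theorem is false [\textbf{RQ1}]. Removing the truncation and redesigning the downstream term does not repair it. That term cancels at a merge, and the holding that remains cannot guarantee more than half of capacity [\textbf{RQ2}]. On sequential two-colorable networks, one half is exactly the best guarantee [\textbf{RQ3}].

Several questions remain. For pooled scores on such networks with at most three loaded movements per intersection, we have only placed the best guarantee between $1/2$ and $(\sqrt{17}-1)/4$. We also do not know whether $1/2$ is attainable without two-colorability, with phases that contain two loaded movements, or by a local formula without memory.

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem \ref{thm:g2p}}\label{app:g2p}

Traffic circulates counterclockwise around the block. At the southwest corner, a two-lane entry movement goes straight from the west, and a one-lane loop movement turns left from the north. Both enter the eastbound road. The other corners are rotations of this one. A vehicle enters at one corner, uses the loop movement at the next, and leaves by the right turn at the corner after that.

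Each entry independently receives a Binomial$(2b,p)$ number of vehicles per period. The load is $2bp(1/s+1/(2s))=3bp/s$, and we choose $p\in(0,1)$ to make it less than $\rho_0$.

At a corner, let $u$ and $x$ be the entry and loop queues, and let $x'$ be the loop queue at the next corner. By \eqref{eq:g2p}, the entry and loop pressures are
\[
\min\{u,2b\}-x'\qquad\text{and}\qquad\min\{x,b\}-x' .
\]
The other six signalized movements are empty and enter roads without queues, so their pressures are zero. No phase contains both loaded movements, and some phase contains neither.

With positive probability, every entry receives $2b$ vehicles in each of the periods $0,\dots,b$. On this event, $u\ge2b$ at times $1,\dots,b+1$. Nothing is discharged in period $0$. Suppose that at one of the times $1,\dots,b+1$ the four corners are in the same state, with $x\le b$. Then the entry pressure is at least $b$ and the loop pressure is zero. Every corner serves its entry, the four states remain equal, and $x$ increases. So by time $b+2$ all loop queues exceed $b$, and no vehicle has left.

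In any state where all loop queues exceed $b$, every phase containing a loop movement has negative pressure. It loses to a phase of pressure zero, so no loop queue decreases. By induction, no loop movement is ever green again, and no vehicle ever leaves. Arrivals continue at a positive rate, so $\E|Q(t)|$ grows linearly. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put
\[
\beta=\frac{\lambda}{\kappa}=\frac{\gamma\lambda}{J},\qquad
\Delta=(1+\beta)(2\lambda-1)-2\beta,\qquad
V=(1+\beta)|Q|-\Phi .
\]
The assumption $\lambda>\lambda^*(\kappa)$ says exactly that $\Delta>0$. Since $\Phi\ge0$, we have $V\le(1+\beta)|Q|$.

Condition on the history and on the signals chosen for the current period. The state changes through a bounded number of independent events. Each has probability $\varepsilon$ times a \emph{rate}:
\begin{itemize}
\item a vehicle leaves from a green, nonempty loop movement, at rate $1$;
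\item a green entry discharges, at rate $\mu$;
\item an arrival occurs, at rate $\lambda/J$ for each intersection (joint arrivals) or for each entry (independent arrivals).
\end{itemize}
For a function $h$ of the state, let $\G h$ be the sum over events of the rate times the change in $h$ caused by that event alone.

Two or more events occur with probability $O(\varepsilon^2)$, and the change in $V$ over a period is bounded. The conditional expected change in $V$ is therefore $\varepsilon\,\G V+O(\varepsilon^2)$, uniformly over states and signals.

We will show that $\G V\ge\Delta/2$ for every state and every permitted choice of signals. For small $\varepsilon$, the conditional drift of $V$ is then at least $\varepsilon\Delta/4$. The strong law for bounded martingale differences gives $\liminf_tV(t)/t\ge\varepsilon\Delta/4$ almost surely, which proves the theorem.

Let $\sigma\in\{0,1,2\}$ be the number of loop movements that are green and nonempty. Then
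\begin{equation}\label{eq:total}
\G|Q|=2\lambda-\sigma=(2\lambda-1)-\one_{\{\sigma=2\}}+\one_{\{\sigma=0\}} .
\end{equation}
Fix $k^*$ with $e_{k^*}=H$.

\subsection{Setting (a)}

\head{Bound on departures}
A departure changes neither $M_1$ nor $M_2$, and it does not increase $H$. If $\sigma=2$, then $e_{k^*}\ge1$ by \eqref{eq:order}, so a departure at $k^*$ lowers $H$ by exactly $1$. Departures contribute at most $-\one_{\{\sigma=2\}}$ to $\G\Phi$.

\head{Bound on arrivals}
An arrival at $k$ raises $M_k$ by $\gamma$ and does not increase $H$. If $\sigma=2$, then $e_{k^*}\ge1\ge\gamma$, so an arrival at $k^*$ lowers $H$ by exactly $\gamma$. Arrivals contribute at most $2\beta-\beta\one_{\{\sigma=2\}}$.

\head{Bound on entry discharges}
Suppose that an entry at $k$ discharges and $M_k$ falls by $d\ge0$. The vehicles join the other intersection's loop queue, so $x_k$ is unchanged. The new value of $H$ is at most the new value of $e_k$, which is at most $e_k+d$. Hence
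\begin{equation}\label{eq:dump}
\text{the change in }\Phi\text{ is at most }e_k-H,
\end{equation}
whatever the size of the batch.

By \eqref{eq:order}, $e_k\le1$. If $\sigma\ge1$, the other intersection has its loop movement green, so its reserve is at least $1$ and $e_k-H=0$. If $\sigma=0$, both intersections may have a green entry, but $e_{k^*}-H=0$, so the sum of $e_k-H$ over green entries is at most $1$. Entry discharges contribute at most $\mu\one_{\{\sigma=0\}}$.

\medskip
Adding the three bounds gives
\[
\G\Phi\le2\beta-(1+\beta)\one_{\{\sigma=2\}}+\mu\one_{\{\sigma=0\}} .
\]
Together with \eqref{eq:total}, this yields
\begin{equation}\label{eq:drift}
\G V\ge\Delta+(1+\beta-\mu)\one_{\{\sigma=0\}}\ge\Delta\qquad\text{for }\mu\le1 .
\end{equation}

\subsection{Setting (b)}

Here $\gamma=1$. Keep $e_k$ and $H$ as in \eqref{eq:reserve}. For a constant $\tau>0$, redefine
\[
\Phi=H+\widetilde M_1+\widetilde M_2,\qquad
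\widetilde M_k=\tau\log\sum_j\exp(u_{kj}/\tau).
\]
Then $M_k\le\widetilde M_k\le M_k+\tau\log J$. So $\Phi$ is still nonnegative and has bounded increments. The bound on departures is unchanged.

Let $\pi_j=\exp(u_{kj}/\tau)/\sum_l\exp(u_{kl}/\tau)$. An arrival at entry $j$ of intersection $k$ raises $\widetilde M_k$ by
\[
\tau\log\bigl(1+\pi_j(\exp(1/\tau)-1)\bigr)\le\pi_j\eta,\qquad\text{where }\eta=\tau(\exp(1/\tau)-1).
\]
No arrival increases $H$. If $\sigma=2$, an arrival at a longest entry of $k^*$ lowers $H$ by $1$, and this event has rate at least $\lambda/J=\beta$. Arrivals thus contribute at most $2\beta\eta-\beta\one_{\{\sigma=2\}}$.

When a discharge lowers $M_k$ by $d$, it lowers $\widetilde M_k$ by at least $d-\tau\log J$. The bound \eqref{eq:dump} therefore increases by at most $\tau\log J$. For $\mu\le1$, we obtain in place of \eqref{eq:drift}
\[
\G V\ge\Delta-2\beta(\eta-1)-2\mu\tau\log J .
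\]
Since $\eta\to1$ as $\tau\to\infty$, we can choose $\tau$ with $2\beta(\eta-1)\le\Delta/4$. We then choose $\mu_0\in(0,1]$ with $2\mu_0\tau\log J\le\Delta/4$. Both choices depend only on $J$ and $\lambda$, and they give $\G V\ge\Delta/2$.

\subsection{Setting (c)}

A vehicle that returns to its own loop queue does not change the state. A green, nonempty loop movement therefore loses a vehicle with probability $\varepsilon\mu\cdot\mu^{-1}=\varepsilon$, and the events and rates are those listed above.

Let $o_{kj}=1$ if entry $j$ at $k$ precedes the loop movement in the tie-breaking order, and let $o_{kj}=0$ otherwise. Use $M_k=\max_j(u_{kj}+o_{kj})$ in \eqref{eq:reserve}.

As in Lemma~\ref{lem:cancel}, the pressures of the movements at $k$ are ordered exactly as their queues are. If the loop movement is green, then $x_k\ge M_k$, so $e_k\ge1$. If entry $j$ is green, then $u_{kj}+o_{kj}\ge x_k+1$, so $e_k=0$.

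The bounds on departures and arrivals from setting (a) still hold, with $\gamma=1$. By \eqref{eq:dump}, entry discharges now contribute at most $0$. Hence $\G V\ge\Delta$ for every $\mu$. \qed

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

Use \eqref{eq:reserve} with $\gamma$ replaced at intersection $k$ by $\gamma_k$, where $\gamma_k=1$ for the pooled score and $\gamma_k=1/\nu_k$ for the averaged score. In both cases $\gamma_k/J\le1/\kappa$. Lemma~\ref{lem:cancel} does not depend on the numbers of lanes, so \eqref{eq:order} holds.

Each period consists of discharges followed by arrivals. Call a discharge of at least one vehicle from an entry a \emph{release}. The discharges of a period affect $\Phi$ as follows.
\begin{itemize}
\item If there is no release, $\Phi$ does not increase. If both loop movements discharge a vehicle, it falls by $1$.
\item If exactly one intersection releases, the argument for \eqref{eq:dump} shows that $\Phi$ rises by at most $1$.
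\item If both release and $M_1$ falls by $d$, the new $H$ is at most $e_1+d+\nu$, because $x_1$ receives at most $\nu$ vehicles. So $\Phi$ rises by at most $1+\nu\le2\nu$.
\end{itemize}

Let $N_k$ be the number of vehicles that arrive at $k$ in the first $T$ periods. Almost surely, $N_k=\lambda T+o(T)$. Arrivals do not increase $H$, and they raise $M_k$ by $\gamma_kN_k/J$ in total.

Each entry receives vehicles in multiples of $\nu_k$. A release of fewer than $\nu_k$ vehicles empties the entry, and all its later releases are full. So intersection $k$ releases at most $N_k/\nu_k+O(1)$ times.

Let $S$ be the number of the first $T$ periods in which two vehicles leave. Since $\Phi(T)\ge0$,
\[
S\le\frac{N_1+N_2}{\kappa}+2\nu\frac{N_1}{\nu^2}+\frac{N_2}{\nu}+O(1)
=\Bigl(\frac{2\lambda}{\kappa}+\frac{3\lambda}{\nu}\Bigr)T+o(T).
\]
At most $T+S$ vehicles have left. Hence
\[
|Q(T)|\ge\Bigl(2\lambda-1-\frac{2\lambda}{\kappa}-\frac{3\lambda}{\nu}\Bigr)T-o(T),
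\]
and the coefficient is positive by assumption. \qed

\section{Proof of Theorem \ref{thm:color}}\label{app:color}

Unloaded movements stay empty, and we ignore them. The letter $\Gamma$ denotes constants that depend only on the network, on $K$ and on the initial state. Window $n$ consists of the periods in $[t_n,t_{n+1})$ and has length $L_n\ge1$.

An active intersection $v$ receives only external arrivals, by the coloring. If it is not light, then it serves exactly one loaded movement $i$. This movement has $Q_i\ge z_i\ge K$, so it discharges the full amount $C_i(t)$. In such a period, the workload $U_v=\sum_{i\in v}Q_i/c_i$ has conditional drift
\begin{equation}\label{eq:neg}
\sum_{i\in v}a_i/c_i-1\le\rho-1<0 .
\end{equation}
By optional stopping, $\E L_n\le1+\Gamma\,\E|Q(t_n)|$. Also $|Q(t_n)|\le\Gamma(1+t_n)$. By induction, $\E L_n<\infty$ for every $n$.

Consider the following martingales, started from zero at time $t_n$:
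\begin{itemize}
\item for each $i$, the external arrivals to $i$ minus $a_i$ per period;
\item for each pair $j,i$, the number of vehicles routed from $j$ to $i$ minus $P_{ji}$ times the number discharged by $j$;
\item for each $v$, the sum of $C_i(t)/c_i-1$ over periods $t$ and green loaded movements $i\in v$.
\end{itemize}
Let $\xi_n$ be $1$ plus the largest absolute value that any of them takes on $[t_n,t_{n+1}]$. Their increments are bounded, so Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\xi_n^2\le\Gamma\,\E L_n .
\end{equation}

For a movement $i$ that is active in window $n$, let $Y_i^n$ be $Q_i(t_{n-\chi+1})$ plus the number of vehicles that join $i$ in windows $n-\chi+1,\dots,n$. For inactive $i$, put $Y_i^n=0$. The quantities $t_n$, $L_n$, $\xi_n$ and $Y^n$ are zero for $n<0$. For active $i$, the number $Y_i^n$ bounds both the number discharged by $i$ in window $n$ and the queue $Q_i$ throughout those $\chi$ windows.

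\subsection{Bounds for One Window}

\begin{lemma}\label{lem:window}
For every $n\ge0$ and every $i$,
\begin{align}
L_n&\le\max_v\sum_{i\in v}Y_i^n/c_i+\xi_n,\label{eq:L}\\
Y_i^n&\le a_i\sum_{l=0}^{\chi-1}L_{n-l}+\sum_jP_{ji}\max_{0\le l<\chi}Y_j^{n-l}+\Gamma\sum_{l=0}^{\chi}\xi_{n-l}.\label{eq:Y}
\end{align}
\end{lemma}

\begin{proof}
If $L_n=1$, then \eqref{eq:L} holds because $\xi_n\ge1$. Otherwise, some active $v$ is not light at any of the times $t_n,\dots,t_{n+1}-1$. It discharges in full throughout the window. The workload that it removes is at least $L_n-\xi_n$ and at most $\sum_{i\in v}Y_i^n/c_i$. This proves \eqref{eq:L}.

Next, take any active $v$, and let $t'$ be the last time in $[t_n,t_{n+1}]$ at which it is light. Then $U_v(t')\le\Gamma$. If $t'<t_{n+1}$, then also $U_v(t'+1)\le\Gamma$, and \eqref{eq:neg} applies in all later periods of the window. Hence
\begin{equation}\label{eq:res}
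Q_i(t_{n+1})\le\Gamma\xi_n\qquad\text{for every }i\text{ active in window }n.
\end{equation}

It suffices to prove \eqref{eq:Y} for active $i$. If $n\ge\chi$, then $i$ was active in window $n-\chi$, and \eqref{eq:res} gives $Q_i(t_{n-\chi+1})\le\Gamma\xi_{n-\chi}$. If $n<\chi$, this queue is $Q_i(0)\le\Gamma\xi_n$. Each movement $j$ is active in at most one of the windows $n-\chi+1,\dots,n$, so over them it discharges at most $\max_{0\le l<\chi}Y_j^{n-l}$ vehicles. The arrival and routing martingales now give \eqref{eq:Y}.
\end{proof}

\subsection{Bound on the Window Lengths}

Since $\chi\rho<1$, we can choose $\theta\in(0,1)$ so close to $1$ that $\theta^{-\chi}P$ has spectral radius below one and the vector
\[
f^\theta=\theta^{-\chi}(I-\theta^{-\chi}P^\top)^{-1}a
\qquad\text{satisfies}\qquad
\rho':=\chi\max_v\sum_{i\in v}f^\theta_i/c_i<1 .
\]
For a nonnegative sequence $X$, put $\bar X_n=\max_{0\le m\le n}\theta^{n-m}X_m$, coordinatewise for vectors. If $m\le n$ and $0\le l\le\chi$, then $\theta^{n-m}X_{m-l}\le\theta^{-\chi}\bar X_n$.

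Multiply \eqref{eq:Y} for window $m$ by $\theta^{n-m}$ and maximize over $m\le n$. This gives
\[
\bar Y^n\le\theta^{-\chi}\bigl(\chi\bar L_n\,a+P^\top\bar Y^n\bigr)+\Gamma\bar\xi_n\one .
\]
The matrix $(I-\theta^{-\chi}P^\top)^{-1}$ is nonnegative, so
\[
\bar Y^n\le\chi\bar L_nf^\theta+\Gamma\bar\xi_n\one .
\]
Treating \eqref{eq:L} in the same way and substituting gives $\bar L_n\le\rho'\bar L_n+\Gamma\bar\xi_n$. Therefore
\begin{equation}\label{eq:contract}
\bar L_n+|\bar Y^n|\le\Gamma\bar\xi_n .
\end{equation}

Let $\Lambda_n=\max_{m\le n}\E L_m$, which is finite. By \eqref{eq:doob},
\[
\E\bar\xi_n^{\,2}\le\sum_{m\le n}\theta^{2(n-m)}\E\xi_m^2\le\Gamma\Lambda_n .
\]
By \eqref{eq:contract} and Jensen's inequality, $(\E L_m)^2\le\Gamma\Lambda_n$ for every $m\le n$. So $\Lambda_n^2\le\Gamma\Lambda_n$. It follows that $\Lambda_n\le\Gamma$ and $\sup_n\E\bar\xi_n^{\,2}\le\Gamma$.

\subsection{Bound on the Mean Queue}

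Each movement is active in one of the windows $n,\dots,n+\chi-1$. For $t$ in window $n$, \eqref{eq:contract} therefore gives
\[
|Q(t)|\le\sum_{m=n}^{n+\chi-1}|Y^m|\le\Gamma\bar\xi_{n+\chi-1},
\qquad L_n\le\Gamma\bar\xi_{n+\chi-1}.
\]
The expected sum of $|Q(t)|$ over a window is thus at most $\Gamma\,\E\bar\xi_{n+\chi-1}^{\,2}\le\Gamma$. Every window contains at least one period, so the first $T$ windows cover the first $T$ periods. Hence $\sum_{t<T}\E|Q(t)|\le\Gamma T$ for all $T$, which is stability in the mean. \qed

\end{document}
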